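\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\usepackage[boxed]{algorithm2e}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Proof}{\noindent{\bf Proof.}\ \ }
\newcommand{\bbox}{\hfill$\blacksquare$\medbreak}

\begin{document}

\title{A minimax-optimal online algorithm for retrieving perturbed statistical
databases at every noise level in the low-dimensional querying model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Retrieving perturbed databases at every noise level}
\institute{}
\maketitle

\begin{abstract}
We determine, up to constant factors, how accurately a stream of $T$ linear
queries about a hidden database-vector $w^*\in[0,1]^D$ can be answered when each
query yields one bit: the comparison of its noisy answer with a threshold chosen
by the learner. The queries lie in $[0,1]^D$ and in a subspace of dimension $d$.
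The noise has scale $\sigma$, and its law may be unknown and heavy-tailed. For
$T\ge\max\{d,(d\sigma/D)^2\}$ and independent queries from an arbitrary
distribution, the optimal expected average error is
$\Theta(\sigma\sqrt{d/T}+D\sqrt d/T)$, with no logarithmic factor. For adversarial
queries the first term is multiplied by $\sqrt{\log(\eu+D\sqrt T/(\sigma d))}$, and
this is tight as well. One algorithm attains both rates. It takes $O(dD)$ time per
query, keeps $O(d^2\log T)$ bits between queries, and has a high-probability
guarantee. This improves the bound $O((rD^{7/2}d+\sqrt D\log T)/\sqrt T)$ of
Choromanski, Rostamizadeh and Syed, in which $r$ depends on the query distribution
and can be infinite. It also extends the recent optimal bounds for noiseless
contextual search to additive noise.
\end{abstract}

\section{Introduction}

A statistical database that answers too many questions can be reconstructed, even
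if its answers are inaccurate \cite{DN03,DMT07}. Choromanski, Rostamizadeh and Syed
\cite{CRS15} posed an online form of this attack. The learner does not choose the
queries, is charged for its error on each of them, and has little memory. All it
finds out is whether the noisy answer exceeds a threshold. For independent queries
from a $d$-dimensional subspace of $\mathbb{R}^D$ and known noise of magnitude
$\Theta(D)$, their algorithm has, with high probability, average error
\begin{equation}\label{eq:crs}
O\Big(\frac{rD^{7/2}d+\sqrt D\log T}{\sqrt T}\Big).
\end{equation}
It takes $O(dD)$ time per query and $O(\log T)$ memory for fixed $d$ and $D$. It
learns only from queries that are almost parallel to a basis vector, and $r$
measures how rare these are. This factor is exponential in $d$ for uniformly
distributed directions, and can be infinite.

Later work covers two ends of the range of noise scales $\sigma$. At the noisy end,
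Zhang, Zhao and Guo \cite{ZZG22} obtain cumulative squared error $O(\log T)$ for a
known noise law, with no excitation condition on the queries. A routine application
of the online Newton step \cite{HAK07}, or of the density updates of Paes Leme,
Podimata and Schneider \cite{PPS22}, gives average error
$O(\sqrt{\sigma Dd\log T/T}+Dd\log T/T)$ for $\sigma\le D$. For bounded centered
noise and independent queries, a uniformly random threshold followed by averaged
least squares \cite{BM13} gives expected error $O((D+\sigma)\sqrt{d/T})$. So the
expected rate at $\sigma=\Theta(D)$ is within reach of known tools. In these bounds,
however, the range $D$ of the answers multiplies the leading term. For a single
scalar, only the noise matters asymptotically \cite{KD19}.

At the noiseless end the problem is contextual search with the symmetric loss. For
vectors in the unit ball, Liu, Paes Leme and Schneider \cite{LPS21} obtained
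cumulative error $O(d\log d)$. The optimal order $\sqrt d$ was reached recently by
Cosson et al.\ \cite{CFG26} and by Sakaue \cite{S26}, who builds on Gupta et al.\
\cite{GGL26}. Sakaue also allows each bit to be flipped with a probability bounded
away from $1/2$. Additive noise is different: the bit becomes uninformative as the
threshold approaches the true answer.

In this paper we find the optimal error between and including these two ends. For
independent queries it has order $\sigma\sqrt{d/T}+D\sqrt d/T$. The first term is the
usual rate of regression from unquantized answers and the second is the cost of
noiseless search, so the two costs simply add. Adversarial queries cost an additional
square root of a logarithm in the first term only. To our knowledge neither
characterization was known. The upper bounds also hold if the learner is charged for
its thresholds, so they apply to contextual search with additive noise.

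The closest algorithm to ours is the noiseless one of Cosson et al.\ \cite{CFG26}.
From it we take the idea of testing a random side of an ellipsoid and expanding the
ellipsoid when the test fails, a test width proportional to $\|\Sigma x\|$, and a
potential containing a quadratic form and a trace. Fractional trace powers serve as
potentials in \cite{Cai26,CFG26}. We add three ingredients. The first is a rule that
sets the step size, the test width and the test frequency separately. The second is
a shadow matrix, which lets the analysis use any concave potential even though the
ellipsoid sometimes grows. The third is a bounded potential built from the query
distribution, which removes the logarithm.

\section{Model description and main result}

We use the protocol of \cite{CRS15}. The database-vector is $w^*\in[0,1]^D$. The
queries $q^1,\dots,q^T\in[0,1]^D$ are nonzero and lie in a $d$-dimensional subspace
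$\mathcal U$, of which the learner has an orthonormal basis. In round $t$ the learner
sees $q^t$, chooses a threshold $\theta^t$ and receives the bit
$$\mathcal O^t=\mathbf 1[\,w^*\cdot q^t+\xi^t>\theta^t\,],$$
where $\xi^t$ is the noise. It also gives an answer $z^t$. Its average error is
$$e_{av}=\frac1T\sum_{t=1}^T|z^t-w^*\cdot q^t|.$$
Our algorithm answers before it sees $\mathcal O^t$, while our lower bounds allow
answering afterwards.

The queries are \emph{independent} if each is drawn from one unknown distribution
$\mathcal D$, independently of the past. They are \emph{adversarial} if they may
depend in any way on $w^*$ and the past. Given the past and $q^t$, the noise $\xi^t$
is independent of the coins that the learner tosses in round $t$.

\begin{definition}\label{def:noise}
Fix $\tau,\kappa\in(0,1)$. The noise has \emph{scale} $\sigma>0$ if, conditionally on
the past and on $q^t$,
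$$\Prob(|\xi^t|\le\sigma)\ge\frac34,\qquad
y\,\big(\Prob(\xi^t>-y)-\tau\big)\ge\frac{\kappa y^2}{\sigma}
\quad\text{for all }|y|\le\sigma .$$
\end{definition}

The learner knows $\sigma,\tau,\kappa$ and $T$, and nothing else about the noise,
whose law may change from round to round. With $\tau=1/2$ and $\kappa=1/4$, the
definition covers centered Gaussian and Cauchy noise, with $\sigma$ a constant
multiple of the usual scale. It covers zero noise with every $\sigma>0$. A distribution
function is monotone, so the second condition implies
\begin{equation}\label{eq:margin}
y\,\big(\Prob(\xi^t>-y)-\tau\big)\ge\kappa\min\{y^2/\sigma,|y|\}
\quad\text{for all }y\in\mathbb R .
\end{equation}
In particular, noise of scale $\sigma$ also has every larger scale.

Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and
$$J=\frac{D\sqrt T}{\sigma d},\qquad L=\log(\eu+J).$$

\begin{theorem}\label{thm:main}
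There is an absolute constant $C$ with the following property. For every real
$k\ge1$ and every $T\ge kd$ there is a randomized algorithm such that, for every
$w^*$ and all noise of scale $\sigma$:
\begin{enumerate}
\item[(a)] for independent queries from any distribution,
$$\big(\E\,e_{av}^k\big)^{1/k}\le\frac{C}{\kappa^2}
\Big(\sigma\sqrt{\frac{kd}{T}}+\frac{kD\sqrt d}{T}\Big);$$
\item[(b)] for adversarial queries,
$$\big(\E\,e_{av}^k\big)^{1/k}\le\frac{C}{\kappa^2}
\Big(\sigma\sqrt{\frac{kdL}{T}}+\frac{kD\sqrt d}{T}\Big).$$
\end{enumerate}
Both bounds remain true with $\theta^t$ in place of $z^t$. The algorithm performs
$O(dD)$ operations on real numbers per query. Apart from the read-only basis and
parameters, it keeps $O(d^2\log T)$ bits between queries.
\end{theorem}

The choice $k=1$ bounds the expected error. In general, Markov's inequality shows
that $e_{av}$ is at most $\eu$ times the stated bound with probability at least
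$1-\eu^{-k}$. The bounds for $k=1$ cannot be improved.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let
$1\le d\le D$, $T\ge d$ and $0<\sigma\le D\sqrt T/d$. There are a subspace
$\mathcal U$, a distribution $\mathcal D$ and a noise law on $[-\sigma,\sigma]$ of
scale $\sigma$, with $\tau=\kappa=1/2$, such that for every learner, even one that knows
them and has unlimited resources:
\begin{enumerate}
\item[(a)] for some $w^*$, independent queries from $\mathcal D$ give
$$\E\,e_{av}\ge c_0\big(\sigma\sqrt{d/T}+D\sqrt d/T\big);$$
\item[(b)] for some $w^*$ and some fixed sequence of queries,
$$\E\,e_{av}\ge c_0\big(\sigma\sqrt{dL/T}+D\sqrt d/T\big).$$
\end{enumerate}
\end{theorem}

Outside this range of parameters the dimension $d$ no longer matters; see
Remark~\ref{rem:short}.

In \cite{CRS15} the noise is $D\mathcal E$, where $\mathcal E$ has a known law on
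$[-u,u]$. The analysis there (Lemma~2) assumes a density that is continuous and
positive at $0$. Such noise satisfies Definition~\ref{def:noise} with $\sigma=uD$,
$\tau=\Prob(\mathcal E>0)$ and a constant $\kappa$ that depends only on the law of
$\mathcal E$. Taking $k=1$ and $k=3\log T$ gives the following.

\begin{corollary}
In the model of \cite{CRS15}, for every query distribution and every $T\ge2$ with
$T\ge3d\log T$, one can achieve expected average error $O(D\sqrt{d/T})$. One can also
achieve average error $O(D\sqrt{d\log T/T})$ with probability at least $1-T^{-3}$.
\end{corollary}

Since $2D\sqrt{d\log T}\le D^{3/2}d+\sqrt D\log T$, the second bound implies
\eqref{eq:crs}, with no larger failure probability. The time per query and the
dependence of the memory on $T$ are unchanged. We store $O(d^2)$ numbers where
\cite{CRS15} stores $O(d)$; both algorithms also need the $dD$ entries of the basis.

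\section{The Algorithm}

We first rescale. Let $E\in\mathbb R^{D\times d}$ have the basis of $\mathcal U$ as
its columns, and put
$$x_t=E^\top q^t/\sqrt D,\qquad w=\sqrt D\,E^\top w^*/\sigma,\qquad R=D/\sigma .$$
Then $0<\|x_t\|\le1$, $\|w\|\le R$ and $w\cdot x_t=w^*\cdot q^t/\sigma$. In these units
the noise has scale $1$. The upper bounds use no other property of the queries or of
the database.

The algorithm, \textit{StepOrProbe}, keeps an estimate $\mu$ of $w$ and a positive
definite matrix $\Sigma$. The number $s=\sqrt{x^\top\Sigma x}$ represents its
uncertainty about the query $x$. Each bit is spent in one of two ways. A \emph{step}
places the threshold at the prediction and moves $\mu$. A \emph{probe} places the
threshold well to one side of the prediction. It shrinks $\Sigma$ if the noisy answer
falls on the prediction's side of the threshold, and expands $\Sigma$ otherwise.

\medskip
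\begin{algorithm}[H]
\textbf{Algorithm 1 - \textit{StepOrProbe}}\\
\textbf{Input:} Queries $q^1,\dots,q^T$ and parameters $\sigma,\tau,\kappa,k$.\\
\textbf{Output:} Answers $z^1,\dots,z^T$, given online.\\
\Begin{
 Let $\Gamma=\max\{\sqrt{T/(kd)},\,R/\sqrt d\}$, $\ \eta=\kappa/(10^6k)$,
 $\ \epsilon=\kappa\eta/9$.\\
 Let $\mu=0$ and $\Sigma=(R^2/d)I$.\\
 \For{$t=1,\dots,T$}{
  Let $x=x_t$ and output $z^t=\sigma\,\mu\cdot x$.\\
  Let $s=\sqrt{x^\top\Sigma x}$ and $h=\|\Sigma x\|/\Gamma$.\\
  Let $\alpha=\max\{\Gamma^{-1},(\Gamma s)^{-2/3}\}$ and $\rho=\max\{1,s,h\}$.\\
  Let $p=\alpha s^2/\rho$ if $s\ge1/\Gamma$, and $p=0$ otherwise.\\
  Declare the round a probe with probability $p/2$, and a step otherwise.\\
  \eIf{the round is a step}{
   Use $\theta^t=z^t$ and update
   $\mu\leftarrow\mu+\eta\alpha(\mathcal O^t-\tau)\Sigma x$.\\
  }{
   Use $\theta^t=z^t\pm4\sigma\rho$, with a uniformly random sign.\\
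   Let $Z=-3$ if (sign, $\mathcal O^t$) is $(+,1)$ or $(-,0)$, and $Z=1$ otherwise.\\
   Update $\Sigma\leftarrow\Sigma-\epsilon Z\,\Sigma xx^\top\Sigma/s^2$.\\
  }
 }
}
\end{algorithm}
\medskip

Note that $\Gamma\ge1$. Since $s^2/\Gamma\le h\le\rho$ and $\rho\ge1$,
\begin{equation}\label{eq:p}
\alpha s^2=\max\{s^2/\Gamma,(s^2/\Gamma)^{2/3}\}\le\rho ,
\end{equation}
so $p\le1$. We write primes for values after a round. By the Sherman--Morrison
formula, a probe gives
\begin{equation}\label{eq:sm}
(\Sigma')^{-1}=\Sigma^{-1}+\beta\,\frac{xx^\top}{s^2},\quad
\beta=\frac{\epsilon Z}{1-\epsilon Z},\quad
\det\Sigma'=(1-\epsilon Z)\det\Sigma .
\end{equation}
As $\beta>-1$, the matrix $\Sigma$ stays positive definite.

The weight $\alpha$ balances two costs. The randomness of a step contributes a term
proportional to $\alpha^2s^2$. Converting squared error into absolute error
contributes $1/(\Gamma^2\alpha)$. They are equal at $\alpha=(\Gamma s)^{-2/3}$. The width
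$\rho$ is large enough that $\Sigma$ tends to grow only when the prediction is far
off, and then the expected gain from a step pays for the growth.

We analyze the algorithm with exact values of $\mu$ and $\Sigma$.
Appendix~\ref{app:memory} shows that rounding them costs only a constant factor.

\section{Theoretical analysis}

We state four lemmas and deduce Theorem~\ref{thm:main} from them. A fifth lemma
yields Theorem~\ref{thm:lower}. The lemmas are proved in the Appendix.

Consider one round and drop its index. Let $v=(w-\mu)\cdot x$ be the signed error and
let $\psi(v)=\min\{v^2,|v|\}$. The round is \emph{near} if $|v|\le2\rho$, and \emph{far}
otherwise.

\begin{definition}
The \emph{shadow} $S$ starts equal to $\Sigma$. In a probe it is updated by
$$(S')^{-1}=S^{-1}+(\Sigma')^{-1}-\Sigma^{-1},$$
except that $S'=S$ if the round is far and $Z=-3$. In a step, $S'=S$.
\end{definition}

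In the exceptional case $\Sigma^{-1}$ decreases. Hence $S^{-1}-\Sigma^{-1}$ is always
positive semidefinite, that is, $0\prec S\preceq\Sigma$. The shadow is used only in
the analysis. Put $\hat s=\sqrt{x^\top Sx}$ and $\nu=\hat s^2/s^2\in(0,1]$.

Call a function $W$ on positive semidefinite matrices \emph{admissible} if it is
nonnegative and concave, and has a positive semidefinite gradient at every positive
definite matrix. Write
$$\partial_xW=x^\top S\,\nabla W(S)\,Sx/\hat s^2 .$$
Since $Sxx^\top S/\hat s^2\preceq S$ and $0\le W(0)\le W(S)-\tr(S\nabla W(S))$, we have
$0\le\partial_xW\le W(S)$.

For an admissible $W$, to be chosen below, define the potential
$$\Psi=1+\Phi+\frac{\tr\Sigma}{\Gamma^2}+\log\frac{\det\Sigma}{\det S}+W(S),
\qquad\Phi=(w-\mu)^\top\Sigma^{-1}(w-\mu).$$
All its terms are nonnegative. Put
$$G=\frac{h^2}{s^2}+1-\nu+\nu\,\partial_xW .$$
The \emph{cost} $c$, the \emph{progress} $a$ and the \emph{loss} $\ell$ of the round are
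$$c=\alpha^2s^2,\qquad
a=\alpha\psi(v)+\frac{pv^2}{s^2}+pG\,\mathbf 1[\text{near}],\qquad
\ell=\frac{|v|+4\rho\,\mathbf 1[\text{probe}]}{\Gamma}.$$
Both $z^t$ and $\theta^t$ are within $\sigma\Gamma\ell$ of the exact answer. The numbers
$a$ and $c$ are determined by the past and the query. We write $\E_x$ for expectation
given the past and the query. We write $\bar a,\bar c$ for the expectations of $a,c$
given the past only.

\begin{lemma}\label{lem:basic}
We have $c\le\Psi$, $\ \ell\le5\Psi$ and $\E_x\ell\le3(a+c)$.
\end{lemma}

The next lemma describes how the potential changes in one round.

\begin{lemma}\label{lem:round}
There is a random variable $X\ge\Psi'-\Psi$ such that
$$\E_xX\le-\frac\epsilon8\,a+\eta^2c,\qquad|X|\le3\eta\Psi,\qquad
\E_xX^2\le10\eta^2\Psi\,(a+c).$$
\end{lemma}

It remains to choose $W$ so that progress covers cost. We take $W=W_0+W_1$, where
$$W_0(S)=3\tr\big((S/\Gamma^2)^{1/3}\big).$$
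This function is admissible, being the trace of a nonnegative, increasing, concave
function of $S$. It handles all rounds except those in which the uncertainty is
already below the noise level. Put $g=(\Gamma s)^{2/3}$. Call a round \emph{fine} if it
is near, $\rho=1$, $s\ge1/\Gamma$ and $\nu>1/2$.

\begin{lemma}\label{lem:cases}
Let $W_1$ be admissible. A round that is not fine has $c\le3a+\Gamma^{-2}$. A fine round
has
$$g\ge1,\qquad c=\frac g{\Gamma^2},\qquad a\ge\frac{g^2}{2\Gamma^2}\,\partial_xW_1 .$$
\end{lemma}

Only the choice of $W_1$ depends on how the queries are generated. Let $\Psi_1$ be the
initial potential.

\begin{lemma}\label{lem:choice}
There are an admissible $W_1$ and a number $\zeta$ such that
$\bar c\le64(\bar a+\zeta)$ in every round, and:
\begin{enumerate}
\item[(a)] for independent queries, $\zeta=\Gamma^{-2}$ and $\Psi_1\le7d$;
\item[(b)] for adversarial queries and any given $\omega\in(0,1]$,
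$\zeta=1/(\omega\Gamma^2)$ and $\Psi_1\le6d+4\omega dL$.
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}\ \
Let $\lambda=\epsilon/4000$ and
$$N_t=\Psi_t+T\epsilon\zeta+\lambda\sum_{j<t}\ell_j .$$
Fix a round $t$ and condition on the past. Put $Y=X+\lambda\ell$ and $f=\bar a+\bar c$.
Then $0<N_{t+1}\le N_t+Y$.

Lemma~\ref{lem:choice} gives $\bar a\ge f/65-\zeta$, and $\epsilon/520\ge6\lambda$. By
Lemmas~\ref{lem:basic} and~\ref{lem:round},
\begin{align*}
\E Y&\le-6\lambda f+\epsilon\zeta+\eta^2f+3\lambda f,\\
|Y|&\le(3\eta+5\lambda)\Psi_t\le4\eta N_t,\\
\E Y^2&\le(20\eta^2+30\lambda^2)\Psi_tf\le21\eta^2N_tf .
\end{align*}
For $|y|\le1/k$ we have $(1+y)^k\le\eu^{ky}\le1+ky+k^2y^2$. Since $4\eta\le1/k$, we may
take $y=Y/N_t$, and obtain
\begin{equation}\label{eq:growth}
\frac{\E N_{t+1}^k}{N_t^k}\le
1+\frac k{N_t}\Big((22k\eta^2-3\lambda)f+\epsilon\zeta\Big)\le1+\frac kT .
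\end{equation}
The last inequality uses $22k\eta^2=22\kappa\eta/10^6\le\kappa\eta/12000=3\lambda$ and
$N_t\ge T\epsilon\zeta$.

Iterating \eqref{eq:growth} gives $(\E N_{T+1}^k)^{1/k}\le\eu N_1$. The average error of
the answers, and also that of the thresholds, is at most
$\sigma\Gamma N_{T+1}/(\lambda T)$. Therefore, for an absolute constant $C'$,
\begin{equation}\label{eq:final}
(\E\,e_{av}^k)^{1/k}\le C'\sigma\Gamma\Big(\frac{k\Psi_1}{\kappa^2T}+\zeta\Big).
\end{equation}
By the definition of $\Gamma$,
$$\frac{\sigma\Gamma kd}T\le\sigma\sqrt{\frac{kd}T}+\frac{kD\sqrt d}T,
\qquad\frac\sigma\Gamma\le\sigma\sqrt{\frac{kd}T}.$$
With Lemma~\ref{lem:choice}(a) this proves part (a). For part (b), use
Lemma~\ref{lem:choice}(b) with $\omega=\Gamma^{-1}\sqrt{T/(kdL)}\le1$. The two new
terms in \eqref{eq:final} are
$$\frac{\sigma\Gamma k\omega dL}T=\frac\sigma{\omega\Gamma}=\sigma\sqrt{\frac{kdL}T}.$$
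The claims about time and memory are proved in Appendix~\ref{app:memory}.
\bbox

For the lower bound we use the following lemma, with the convention $\sigma/0=\infty$.

\begin{lemma}\label{lem:lower}
Let $1\le d\le D$ and $\sigma>0$. There are nonzero vectors
$b^1,\dots,b^m\in\{0,1\}^D$ with $d/4\le m\le d$, a prior on $w^*\in[0,1]^D$, and a noise
law on $[-\sigma,\sigma]$ of scale $\sigma$ with $\tau=\kappa=1/2$, such that the
following holds. Fix any queries $q^t=\gamma_tb^{i_t}$ with $0<\gamma_t\le1$, and put
$Q_t=\sum_{j<t:\,i_j=i_t}\gamma_j^2$. Then every learner has
$$\E|z^t-w^*\cdot q^t|\ge\frac{\gamma_t}{5760}
\min\Big\{\frac D{\sqrt d},\frac\sigma{\sqrt{Q_t}}\Big\}.$$
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{thm:lower}.}\ \
Let $\mathcal U$ be a $d$-dimensional subspace containing all the $b^i$. It is enough to
bound the error averaged over the prior. By assumption $J\ge1$, and
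$D/\sqrt d=J\sigma\sqrt{d/T}$.

(a) Let $\mathcal D$ be uniform on $b^1,\dots,b^m$, and apply Lemma~\ref{lem:lower}
conditionally on the queries. In every round, Markov's inequality gives
$Q_t\le2T/m\le8T/d$ with probability at least $1/2$. So every round has expected error
$\Omega(\sigma\sqrt{d/T})$. In each of the first $\lceil m/2\rceil$ rounds, $Q_t=0$ with
probability at least $1-(t-1)/m\ge1/2$. These rounds contribute $\Omega(D\sqrt d)$ to the
cumulative error. The larger of the two bounds is at least half their sum.

(b) By averaging, the bound of (a) holds for some fixed sequence. Since
$L\le2+\log J$, it remains to find a sequence with average error
$\Omega(\sigma\sqrt{d\log J/T})$ when $J>1$. We use geometrically growing queries, a
device used for linear bandits by Li, Wang and Zhou \cite{LWZ19}.

Cycle through $b^1,\dots,b^m$ in $n=\lceil T/m\rceil\le8T/d$ sweeps, stopping after $T$
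queries. In sweep $j$ take $\gamma_t=J^{-(n-j)/(2n)}$. Then $\gamma_t\ge J^{-1/2}$ and
$$Q_t\le\frac{\gamma_t^2}{J^{1/n}-1}\le\frac{\gamma_t^2\,n}{\log J}.$$
Thus $\gamma_tD/\sqrt d\ge\sigma\sqrt{Jd/T}$ and
$\gamma_t\sigma/\sqrt{Q_t}\ge\sigma\sqrt{d\log J/(8T)}$. As $J\ge\log J$,
Lemma~\ref{lem:lower} gives the required bound in every round.
\bbox

\begin{remark}\label{rem:short}
Suppose that $\sigma\le D\sqrt T$ but $d>\min\{T,D\sqrt T/\sigma\}$. Then the optimal
expected error has order $D/\sqrt T+\sqrt{D\sigma}\,T^{-1/4}$ for both kinds of queries.
The lower bound is Theorem~\ref{thm:lower}(a) in dimension
$\lfloor\min\{T,D\sqrt T/\sigma\}\rfloor$. The upper bound is attained by ordinary
gradient descent, $\mu\leftarrow\mu+RT^{-1/2}(\mathcal O^t-\tau)x_t$ with
$\theta^t=z^t$. Indeed, expanding $\|w-\mu\|^2$ and using \eqref{eq:margin} gives
$\kappa\,\E\sum_t\psi(v_t)\le R\sqrt T$, and
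$\sum_t|v_t|\le\sum_t\psi(v_t)+(T\sum_t\psi(v_t))^{1/2}$.
\end{remark}

\section{Conclusions}

For fixed $\kappa$, we have matched upper and lower bounds on the expected error of
online database retrieval through a binary oracle, in all of $T$, $d$, $D$ and
$\sigma$. The optimal error needs only $O(dD)$ time per query and memory logarithmic
in $T$. For independent queries, the size of the database affects only a term of
order $1/T$, so on long streams the protection comes from the noise alone.

The algorithm must be given an upper bound on the noise scale, and we have not
optimized its constants. We do not claim that the dependence on $\kappa$ or on the
confidence parameter $k$ is optimal, or that the factor $d^2$ in the memory is
necessary.

\appendix

\section{Running time and memory usage}\label{app:memory}

Computing $x_t$ takes $O(dD)$ operations. The rest of a round takes $O(d^2)$
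operations, including a constant number of roots and coin tosses. The state is
$(\mu,\Sigma)$. We show that $O(\log T)$ bits per entry suffice.

\paragraph{Range of the parameters.}
If $T=1$ or $\sigma>D\sqrt T$, taking $z^t=\theta^t=0$ already meets the bounds of
Theorem~\ref{thm:main}. If $\sigma<D\sqrt d/T$, replace $\sigma$ by $D\sqrt d/T$. Then
$J=(T/d)^{3/2}$ and $L=O(T/d)$, so in both bounds the first term is at most a constant
times the second. We may therefore assume that $T\ge2$, $T^{-1/2}\le R\le T$ and
$\Gamma\le T$.

\paragraph{Rounding.}
Let $\delta=T^{-10}$. After each round, round the entries of $\mu$ and $\Sigma$ to the
nearest multiples of $\delta/(4d)$, keeping $\Sigma$ symmetric, and add $(\delta/2)I$ to
$\Sigma$. The results satisfy
$$\|\tilde\mu-\mu\|\le\delta,\qquad\Sigma\preceq\tilde\Sigma\preceq\Sigma+\delta I .$$
The shadow is not changed by rounding, so $0\prec S\preceq\tilde\Sigma$. This is the only
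property of the state used in the one-round inequalities of
Lemmas~\ref{lem:basic}--\ref{lem:choice}.

Probes occur only when $s\ge1/\Gamma$. By \eqref{eq:sm}, each raises $\|\Sigma^{-1}\|$ by
at most $\Gamma^2\le T^2$, and rounding does not raise it. Initially
$\|\Sigma^{-1}\|=d/R^2\le T^2$. Thus $\|\Sigma^{-1}\|\le2T^3$ throughout. It follows that
one rounding raises $\sqrt\Phi$ by at most $\delta\sqrt{2T^3}$, the trace of $\Sigma$ by at
most $d\delta$, and $\log\det\Sigma$ by at most $2d\delta T^3$. Since $\Psi\ge1$ and
$d\le T$, it multiplies $\Psi$, and hence $N_t$, by at most $1+1/T$. Over $T$ rounds this
costs a factor $\eu$ in \eqref{eq:final}.

\paragraph{Overflow.}
If $\tr\Sigma$ or $\|\mu\|$ ever exceeds $T^{10}$, discard the state and use
$z^t=\theta^t=0$ from then on. At that moment $\Psi\ge T^8$. Indeed, either
$\tr\Sigma/\Gamma^2\ge T^8$, or $\Phi\ge(T^{10}-T)^2/T^{10}\ge T^8$. The remaining rounds
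have total loss at most $TR\le T^2$. So if we freeze $N_t$ at that moment, its moment
bound still holds and $N_{T+1}\ge\lambda\sum_{t\le T}\ell_t$.

Every stored entry is now an integer multiple of $T^{-10}/(4d)$ of absolute value at
most $T^{10}$. The state therefore occupies $O(d^2\log T)$ bits.

\section{Proof of Lemma~\ref{lem:basic}}

\Proof
By the Cauchy--Schwarz inequality and $\|x\|\le1$,
\begin{equation}\label{eq:cs}
\frac{v^2}{s^2}\le\Phi,\qquad
\max\Big\{\frac{s^2}{\Gamma^2},\frac h\Gamma,\frac{h^2}{s^2}\Big\}
\le\frac{\tr\Sigma}{\Gamma^2}.
\end{equation}
Put $y=s^2/\Gamma^2$. Then
$c=\max\{y,\Gamma^{-2/3}y^{1/3}\}\le\max\{1,y\}\le\Psi$. Also
$|v|/\Gamma\le\sqrt{y\Phi}\le\Psi$ and $\rho/\Gamma\le\max\{1,\sqrt y,h/\Gamma\}\le\Psi$.
Hence $\ell\le5\Psi$.

For every $\gamma\ge1$ we have $|v|\le\gamma\psi(v)+1/\gamma$. Take $\gamma=\Gamma\alpha$.
Since $\Gamma^2\alpha^3s^2\ge1$,
$$\frac{|v|}\Gamma\le\alpha\psi(v)+\frac1{\Gamma^2\alpha}\le a+c .$$
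The probe term of $\ell$ has expectation
$2p\rho/\Gamma\le2\alpha s^2/\Gamma=2c/(\Gamma\alpha)\le2c$.
\bbox

\section{Proof of Lemma~\ref{lem:round}}

\Proof
Write $a_1=\alpha\psi(v)$, $a_2=pv^2/s^2$ and $a_3=pG\,\mathbf 1[\text{near}]$, so that
$a=a_1+a_2+a_3$. Since $p\le\alpha s^2/\rho$ and $\rho\ge\max\{1,s,h\}$,
\begin{align}
|v|\le6\rho&\quad\Longrightarrow\quad a_2\le\alpha v^2/\rho\le6a_1,\label{eq:mid}\\
|v|>2\rho&\quad\Longrightarrow\quad p\,(1+h^2/s^2)\le2\alpha\rho\le a_1.\label{eq:far}
\end{align}

\emph{Steps.} Only $\Phi$ changes. Expanding it shows that we may take
$$X=-2\eta\alpha(\mathcal O^t-\tau)v+\eta^2c .$$
A step has probability at least $1/2$. By \eqref{eq:margin}, steps contribute at most
$-\kappa\eta a_1+\eta^2c=-9\epsilon a_1+\eta^2c$ to $\E_xX$. By \eqref{eq:cs},
$\alpha^2v^2\le c\Phi$. Together with $c\le\Psi$ this gives $|X|\le3\eta\Psi$ and
$X^2\le10\eta^2\Psi c$.

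\emph{Probes: the variable $X$.} By \eqref{eq:sm}, $\Phi$ changes by $\beta v^2/s^2$. The
term $\tr\Sigma/\Gamma^2$ changes by $-\epsilon Zh^2/s^2$.

Suppose that the shadow is updated, so that $(S')^{-1}=S^{-1}+\beta xx^\top/s^2$. Then
$\log(\det\Sigma/\det S)$ changes by
$$\log(1-\epsilon Z)+\log(1+\beta\nu)=\log\big(1-\epsilon Z(1-\nu)\big)
\le-\epsilon Z(1-\nu).$$
Moreover, for either sign of $Z$,
$$S'=S-\frac{\epsilon Z\nu}{1-\epsilon Z(1-\nu)}\cdot\frac{Sxx^\top S}{\hat s^2}
\ \preceq\ S-\epsilon Z\nu\,\frac{Sxx^\top S}{\hat s^2}.$$
Concavity and $\nabla W\succeq0$ give $W(S')-W(S)\le-\epsilon Z\nu\,\partial_xW$. So
$\Psi-\Phi$ changes by at most $-\epsilon ZG$. For $Z=1$ this is at most zero.

If the shadow is not updated, the round is far and $Z=-3$. Then $\Psi-\Phi$ grows by
$3\epsilon h^2/s^2+\log(1+3\epsilon)$. We may therefore take
$$X=\beta\frac{v^2}{s^2}+
\begin{cases}-\epsilon ZG&\text{in a near round,}\\
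3\epsilon(1+h^2/s^2)&\text{in a far round.}\end{cases}$$

\emph{Probes: the size of $X$.} We have $|\beta|\le3\epsilon$. By \eqref{eq:cs} and
$\partial_xW\le W(S)$, it follows that $|X|\le3\epsilon\Psi$. By \eqref{eq:far},
$p|X|\le3\epsilon a$. A probe has probability $p/2$, so probes contribute at most
$\frac92\epsilon^2\Psi a\le\eta^2\Psi a$ to $\E_xX^2$. This proves the second and third
claims.

\emph{Probes: the mean of $X$.} In this paragraph the expectations of $Z$ and $\beta$ are
conditional on a probe. Let $\xi=\xi^t/\sigma$. The outcome $Z=-3$ occurs exactly when
the sign is $+$ and $v+\xi>4\rho$, or the sign is $-$ and $v+\xi\le-4\rho$.

In a near round this requires $|\xi|>1$ and the matching sign. It has probability at most
$1/8$, so $\E Z\ge1/2$. Using \eqref{eq:far} for far rounds, we see that the second
summand of $X$ contributes at most $-\frac\epsilon4a_3+\frac32\epsilon a_1$ to $\E_xX$.

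The first summand contributes $\frac12a_2\E\beta$. If $|v|>6\rho$, then $Z=-3$ whenever
$|\xi|\le1$ and the sign is that of $v$. This has probability at least $3/8$, so
$\E Z\le-1/2$. Since $\beta\le\epsilon Z+9\epsilon^2$ and $\epsilon\le1/36$, we get
$\E\beta\le-\epsilon/4$. If $|v|\le6\rho$, we use $\beta\le2\epsilon$ and \eqref{eq:mid}. In
both cases
$$\tfrac12a_2\,\E\beta\le-\tfrac\epsilon8a_2+7\epsilon a_1 .$$

Adding the contributions of steps and probes,
$$\E_xX\le-\frac\epsilon2a_1-\frac\epsilon8a_2-\frac\epsilon4a_3+\eta^2c
\le-\frac\epsilon8a+\eta^2c .$$
\bbox

\section{Proof of Lemma~\ref{lem:cases}}

\Proof
If $\varphi$ is convex on $[0,\infty)$, $\varphi(0)=0$ and $\|x\|\le1$, then Jensen's
inequality in an eigenbasis of $S$ gives
\begin{equation}\label{eq:jensen}
x^\top\varphi(S)x\ge\varphi(x^\top Sx).
\end{equation}
With $\varphi(y)=y^{4/3}$ we obtain
$$\partial_xW_0=\Gamma^{-2/3}\,\frac{x^\top S^{4/3}x}{\hat s^2}
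\ge(\hat s/\Gamma)^{2/3}=\nu^{1/3}(s/\Gamma)^{2/3}.$$
Note also that if $s\le1$, then $\alpha=1/g$ and $c=g/\Gamma^2$.

If $s<1/\Gamma$, then $g<1$ and $c\le\Gamma^{-2}$. If the round is far, then \eqref{eq:p} and
\eqref{eq:far} give $c\le\alpha\rho\le a$. So assume that the round is near and
$s\ge1/\Gamma$. Then $a\ge pG$ and $c=\alpha\rho p$. At least one of the following cases
applies.

\emph{Case $\rho=h$.} Here $a\ge ph^2/s^2=\alpha\rho\ge c$.

\emph{Case $\rho=s$.} Here $s\ge1$ and $s^2/\Gamma\le h\le s$, so $1\le s\le\Gamma$. Hence
$$\frac cp=\alpha s=\max\{s/\Gamma,\ s^{1/3}\Gamma^{-2/3}\}\le(s/\Gamma)^{2/3}\le1 .$$
On the other hand, treating $\nu\le1/2$ and $\nu>1/2$ separately,
$$G\ge1-\nu+\nu^{4/3}(s/\Gamma)^{2/3}\ge\tfrac13(s/\Gamma)^{2/3}.$$
Thus $c\le3a$.

\emph{Case $\rho=1$.} Here $g\ge1$, $c=g/\Gamma^2$ and $p=g^2/\Gamma^2$. If $\nu\le1/2$, then
$G\ge1/2$ and $c\le p\le2a$. Otherwise the round is fine, and
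$a\ge p\nu\,\partial_xW_1\ge g^2\,\partial_xW_1/(2\Gamma^2)$.
\bbox

\section{Proof of Lemma~\ref{lem:choice}}

\Proof
Initially $S=\Sigma=(R^2/d)I\preceq\Gamma^2I$. Hence $\Phi\le d$, $\tr\Sigma/\Gamma^2\le d$ and
$W_0\le3d$, so
$$\Psi_1\le6d+W_1\big((R^2/d)I\big).$$

(a) Let $x$ and $y$ be independent rescaled queries from $\mathcal D$. Define
$$\Lambda(S)=1+\E\,(\Gamma^2y^\top Sy)^{1/3},\qquad
W_1(S)=d\Big(1-\frac1{\Lambda(S)}\Big).$$
The function $\Lambda$ is concave and increasing. It can be differentiated under the
expectation at positive definite $S$, where the gradient of the integrand is locally
bounded, uniformly in $0<\|y\|\le1$. The map $\Lambda\mapsto1-1/\Lambda$ is concave and
increasing. So $W_1$ is admissible, and $W_1\le d$ gives $\Psi_1\le7d$.

Condition on the past, and use subscripts to show the dependence on the query. Let $F$ be
the set of queries for which the round would be fine. Let $\hat x=S^{1/2}x/\hat s_x$, which
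is a unit vector. Differentiation gives
$$\partial_xW_1=\frac d{3\Lambda^2}\,
\E\big[(\Gamma\hat s_y)^{2/3}(\hat x\cdot\hat y)^2\ \big|\ x\big].$$
For $y\in F$ we have $\nu_y>1/2$, so $(\Gamma\hat s_y)^{2/3}\ge2^{-1/3}g_y$. By
Lemma~\ref{lem:cases} and $6\cdot2^{1/3}\le8$,
$$\Gamma^2\bar a\ge\frac d{8\Lambda^2}\,
\E\big[\mathbf 1_F(x)\mathbf 1_F(y)\,g_x^2g_y\,(\hat x\cdot\hat y)^2\big].$$
Because $x$ and $y$ have the same law, we may replace $g_x^2g_y$ by
$\frac12(g_x^2g_y+g_xg_y^2)$, which is at least $(g_xg_y)^{3/2}$. The expectation is
therefore at least $\tr(M^2)$, where
$$M=\E\big[\mathbf 1_F(x)\,g_x^{3/2}\,\hat x\hat x^\top\big].$$
Put $A=\E[\mathbf 1_F(x)g_x]$. Jensen's inequality gives $\tr M\ge A^{3/2}$, and
$\tr(M^2)\ge(\tr M)^2/d$. Hence
\begin{equation}\label{eq:cube}
\Gamma^2\bar a\ge\frac{A^3}{8\Lambda^2}.
\end{equation}

Let $B=1+\Gamma^2\bar c$. Every query has $\alpha\ge1/g$, and so
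$\Gamma^2c\ge g\ge(\Gamma\hat s)^{2/3}$. Thus $\Lambda\le B$. If $A\ge B/2$, then
\eqref{eq:cube} gives $B\le64\Gamma^2\bar a$. If $A<B/2$, we use Lemma~\ref{lem:cases} on
$F$ and on its complement to get $B\le2+3\Gamma^2\bar a+A$, and hence
$B\le4+6\Gamma^2\bar a$. In both cases $\bar c\le64(\bar a+\Gamma^{-2})$.

(b) Take the admissible function $W_1(S)=\omega\log\det(I+\Gamma^2S)$. Since $T\ge d$, we
have $R^2/d\le J^2$, and so $\Gamma^2R^2/d\le\max\{J^2,J^4\}$. The initial value of $W_1$ is
therefore at most $4\omega dL$.

In a fine round $\Gamma^2\hat s^2>1/2$. Applying \eqref{eq:jensen} to
$\varphi(y)=\Gamma^2y^2/(1+\Gamma^2y)$ gives
$$\partial_xW_1\ge\omega\,\frac{\Gamma^2\hat s^2}{1+\Gamma^2\hat s^2}\ge\frac\omega3 .$$
By Lemma~\ref{lem:cases} and $g\le\omega g^2+1/\omega$, a fine round has $c\le6a+\zeta$. Any
other round has $c\le3a+\Gamma^{-2}\le3a+\zeta$. These inequalities hold for every query,
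hence also in expectation.
\bbox

\section{Proof of Lemma~\ref{lem:lower}}

\Proof
Let $\chi(y)=\cos^2(\pi y/2)$ on $[-1,1]$ and $\chi=0$ elsewhere. This is a probability
density, and $\sqrt\chi$ has a weak derivative of $L_2$-norm $\pi/2$. So translating
$\sqrt\chi$ by $y$ moves it by at most $\pi|y|/2$ in $L_2$. The squared $L_2$-distance
between square roots of densities is subadditive over products, and the distance itself
bounds total variation. Hence, for a vector $V$ with independent entries of density
$\chi$ and any fixed vector $H$,
\begin{equation}\label{eq:tv}
\mathrm{TV}(V,V+H)\le2\|H\| .
\end{equation}

\emph{Construction.} Let the variables $\xi^t/\sigma$ be independent with density $\chi$.
This density is symmetric and decreasing on $[0,1]$, so Definition~\ref{def:noise} holds
with $\tau=\kappa=1/2$.

Let $n$ be the largest power of two with $n\le d$. Form $n$ disjoint blocks of
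$\lfloor D/n\rfloor\ge D/(2n)$ coordinates. All vectors below vanish outside the blocks.
On block $j$ let $w^*$ equal $(1+U_j)/2$, where $U_1,\dots,U_n$ are independent with
density $\chi$.

Take an $n\times n$ Hadamard matrix whose first row consists of ones. If $n\ge2$, let
$f^1,\dots,f^m$ be its other rows, so $m=n-1$. If $n=1$, let $m=1$ and $f^1=(1)$. In both
cases $d/4\le m\le d$. On block $j$ let $b^i$ equal $(1+f^i_j)/2$.

By orthogonality, adding $yf^i$ to $U$, with $y>0$, leaves $w^*\cdot b^l$ unchanged for
$l\ne i$. It raises $w^*\cdot b^i$ by at least $yn\lfloor D/n\rfloor/4\ge yD/8$. So for any
$\Delta>0$ there is a translation of $U$, of length at most $8\sqrt d\,\Delta/D$, that
raises $w^*\cdot b^i$ by exactly $\Delta$ and fixes the other products.

\emph{The bound.} Fix the learner's coins and a round $t$, and let $i=i_t$. Put
$$\Delta=\frac1{1440}\min\Big\{\frac D{\sqrt d},\frac\sigma{\sqrt{Q_t}}\Big\},\qquad
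V=(U,\xi^1/\sigma,\dots,\xi^{t-1}/\sigma).$$
Let $H$ be the translation of $V$ that raises $w^*\cdot b^i$ by $\Delta$ as above, and lowers
$\xi^j$ by $\gamma_j\Delta$ for each $j<t$ with $i_j=i$. Then
$$\|H\|\le\frac{8\sqrt d\,\Delta}D+\frac{\sqrt{Q_t}\,\Delta}\sigma\le\frac1{160}.$$
This translation fixes every noisy answer before round $t$, and hence every earlier bit.

The earlier bits determine two numbers $z_0,z_1$, the answers that the learner gives if
$\mathcal O^t=0$ and if $\mathcal O^t=1$. We regard them, and $w^*$, as functions of
$V\in\mathbb R^{n+t-1}$. Translation by $H$ fixes $z_0$ and $z_1$, and raises $w^*\cdot q^t$
by $\gamma_t\Delta$. For $o\in\{0,1\}$ let
$$A_o=\{V:\ |z_o-w^*\cdot q^t|<\gamma_t\Delta/2\}.$$
The five sets $A_o-jH$, $j=0,\dots,4$, are disjoint. By \eqref{eq:tv}, each has probability
at least $\Prob(A_o)-1/20$. Therefore $\Prob(A_o)\le1/4$. With probability at least $1/2$,
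$V$ lies in neither $A_0$ nor $A_1$, and then the error is at least $\gamma_t\Delta/2$. The
expected error is thus at least $\gamma_t\Delta/4$. Averaging over the coins completes the
proof.
\bbox

\end{document}
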